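\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\hV}{\widehat{\mathcal V}}
\newcommand{\hPhi}{\widehat\Phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbf 1}
\newcommand{\md}{\mathrm d}
\DeclareMathOperator{\sh}{sh}
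\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\Hit}{Hit}
\DeclareMathOperator{\Miss}{Miss}

\title{Surface tensors of compact sets of finite area:\\ trimmed Voronoi estimators on randomly placed lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Hug, Klatt and Pabst proved that finite differences of Voronoi tensors of suitably chosen point clouds converge to the surface tensors of a compact set whose reach measures have finite total variation. We remove this curvature hypothesis. After a multiscale trimming of the data, a finite difference of the same Voronoi tensors converges in mean for every compact set of finite area, two-sided sheets included. The data are the intersections of the set with the lines of a randomly translated lattice, whose orientation has to be generic if the set has a purely unrectifiable part. The lattice spacing $\Delta$ and the spacing of the integration grid need only be of smaller order than the radius, and an adversary may add or delete $o(\Delta^{1-d})$ data points in a bounded window. The proof also covers ordinary voxel images of bounded sets of finite perimeter, and the tensors of order $k$ of compact sets of finite $k$-dimensional measure sampled by lattice flats of codimension $k$. Among the sets of finite area, we characterize those for which the untrimmed estimator converges along all Hausdorff approximations that are fine relative to the radius. Finally, we show that no intrinsic volume of order at most $d-2$ can be estimated consistently from such lattice data for all unions of two sets of positive reach whose intersection has positive reach.
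\end{abstract}

\noindent{\em Keywords:} Minkowski tensors, Voronoi tensors, rectifiable sets, finite perimeter, digitization

\medskip
\noindent 2020 MSC: 28A75, 49Q15, 60D05, 62H35, 68U10

\section{Introduction}

Porous media, fractured solids and fibre systems are often described by Minkowski tensors, which record how volume, surface area and curvature are distributed in space and over directions \cite{ST}. The surface tensors $\Phi^{r,s}_{d-1}$ are the moments of position and normal vector with respect to surface area. Their definition involves no curvature, so they make sense for very rough interfaces. It is natural to ask whether they can be estimated from discrete data in the same generality.

Counting local voxel configurations generally leaves a bias that persists at high resolution \cite{Sva}. Hug, Kiderlen and Svane \cite{HKS}, building on \cite{CCM,MOG}, avoided this bias for sets of positive reach by integrating over Voronoi cells. Hug, Klatt and Pabst \cite{HKP} then introduced a finite difference version, the Voronoi-FD algorithm. Their main convergence result \cite[Theorem 4.8]{HKP} concerns a compact set $K\subset\R^d$ all of whose reach measures have finite total variation, for instance a finite union of sets with positive reach. It states that, for radii $\eps_n\to0$, there exist point clouds and integration grids along which the algorithm converges to $\Phi^{r,s}_{d-1}(K)$. The hypothesis bounds the total absolute curvature of $K$, and it fails for some Lipschitz domains. It cannot simply be omitted when the data are prescribed: small grains of negligible area can make the estimates diverge (Example \ref{ex:dust}).

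In this paper we show that finite area is enough if the data are trimmed first. The set is observed along the lines of a randomly translated lattice of spacing $\Delta$. A data point is kept if, at every dyadic scale up to $\eps$, the data around it have a sufficiently large projection onto a coordinate hyperplane. We then subtract the Voronoi tensors of the remaining points at the radii $\eps$ and $\eps/2$. Our main result, Theorem \ref{thm:main}, says that this estimator converges in mean, and so is asymptotically unbiased, for every compact set of finite area. No curvature bound, density bound or Minkowski content is assumed. Rectifiability is not assumed either, provided that the lattice has generic orientation. The parameters do not depend on $K$: any choice with $\eps\to0$ and $\Delta+a=o(\eps)$ works, where $a$ is the spacing of the integration grid. The estimator tolerates $o(\Delta^{1-d})$ arbitrary errors in a bounded window, and no estimator tolerates a fixed multiple of $\Delta^{1-d}$. The theorem also applies to voxel images of bounded sets of finite perimeter, and to the tensors $\Phi^{r,s}_k$ of $k$-dimensional sets such as fibre systems. As a consequence, the statement of \cite[Theorem 4.8]{HKP} holds for all compact sets of finite area (Corollary \ref{cor:exist}).

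Two further results complete the picture. For a set of finite area, the untrimmed estimator converges for all point clouds at Hausdorff distance $o(\eps)$ and all $a=o(\eps)$ if and only if the outer Minkowski content equals the surface area (Theorem \ref{thm:untrimmed}). This class strictly contains the one in \cite{HKP}. On the other hand, the intrinsic volumes of order at most $d-2$ admit no estimator from lattice data that is consistent on the finite unions of sets with positive reach for which they are defined (Theorem \ref{thm:lower}). Our results are asymptotic, and we prove no rates.

Several earlier works go beyond positive reach in other ways. Cohen-Steiner and Commaret \cite{CC} obtain linear error bounds for intrinsic volumes in terms of the $\mu$-reach and the total curvature. Boricaud and Buet \cite{BB} estimate the varifold of an Ahlfors regular rectifiable set from independent samples; see \cite{EI} for an oriented variant under piecewise regularity. Cuel et al.\ \cite{CLMT} make the Voronoi covariance measure resistant to outliers by changing the distance function. Closest to our voxel case are the results of Galerne \cite{Gal} and Kiderlen and Rataj \cite{KR}, who recover the distribution of normals of any set of finite perimeter, or its even part, from dilations by finite sets. Such dilations do not detect sheets, and their formula can fail for the balls on which Voronoi tensors are based. The outer Minkowski content is studied in \cite{ACV,Vil}. The principle behind Theorem \ref{thm:untrimmed}, that a correct scalar content forces correct anisotropic contents, is due to Chambolle, Lisini and Lussardi \cite{CLL}; see also \cite{Frys}. Our covering argument is the one used for Gustin's boxing inequality \cite{Gus}.

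Section \ref{sec:prelim} defines the tensors for irregular sets. Section \ref{sec:asymp} contains a localization lemma and applies it to parallel sets. The algorithms and their convergence are treated in Section \ref{sec:alg}. Section \ref{sec:tests} gives examples and shows which assumptions are needed.

\section{Minkowski tensors of irregular sets}\label{sec:prelim}

This section fixes the notation and collects the facts from geometric measure theory that we use. Throughout, $d\ge2$ and $k\in\{1,\dots,d-1\}$. We write $|A|$ for the volume and $\#A$ for the cardinality of $A\subset\R^d$, $\cH^k$ for the Hausdorff measure, and $B(x,t)$ for a closed ball. The unit ball of $\R^j$ has volume $\kappa_j$, and $\omega_j=j\kappa_j$. For a closed set $A$, let $d_A$ be its distance function ($d_\emptyset=\infty$), let $A^t=\{d_A\le t\}$, and let $p_A(z)$ be the lexicographically smallest point of $A$ nearest to $z$. The Hausdorff distance is $d_H$, and $x^ru^s$ is a symmetric tensor product. Constants $C,c>0$ depend only on $d$ unless a subscript indicates otherwise.

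Let $K^{(0)}$ and $K^{(1)}$ be the sets of points at which a bounded Borel set $K$ has Lebesgue density $0$ and $1$. The set $K$ has finite perimeter if and only if $\R^d\setminus(K^{(0)}\cup K^{(1)})$ has finite $\cH^{d-1}$-measure. In that case the latter set agrees, up to an $\cH^{d-1}$-null set, with the reduced boundary $\partial^*K$, which is countably rectifiable and carries an outer unit normal $\nu$; see \cite[4.5.11]{Fed} and \cite[Theorems 3.59 and 3.61]{AFP}. We define
\[
\cA_k:=\{K\subset\R^d\text{ nonempty and compact}:\ \cH^k(K\setminus K^{(1)})<\infty\}
\]
and say that the sets in $\cA_{d-1}$ have \emph{finite area}. They include all nonempty compact sets with $\cH^{d-1}(\partial K)<\infty$. Every $K\in\cA_k$ has finite perimeter. If $k\le d-2$, then the perimeter and hence the volume vanish, so the condition just means $\cH^k(K)<\infty$.

We treat two settings in parallel.
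\begin{itemize}
\item[(A)] $K\in\cA_k$. We split $K\cap K^{(0)}$ into disjoint Borel sets $\Sigma$ and $\Pi$, where $\Sigma$ is covered by countably many $k$-dimensional $C^1$ submanifolds and $\Pi$ is purely $k$-unrectifiable. This is unique up to $\cH^k$-null sets \cite[Chapter 15]{Mat}.
\item[(B)] $k=d-1$, $K$ is a bounded Borel set of finite perimeter, and $\Sigma=\Pi:=\emptyset$.
\end{itemize}
In both settings, $\sigma$ denotes the restriction of $\cH^k$ to $\partial^*K\cup\Sigma$. It is a finite measure. Every ball $B$ of radius $t$ satisfies
\begin{equation}\label{eq:iso}
\min\{|B\cap K|,|B\setminus K|\}\le Ct^{d-k}\sigma(B).
\end{equation}
For $k=d-1$ this follows from the relative isoperimetric inequality, and for $k\le d-2$ the left side is zero.

At $\sigma$-almost every $x$ there is an approximate tangent space $T_x$ of dimension $k$. We put
\[
H_x:=\{w:\langle w,\nu(x)\rangle\le0\},\quad N_x:=\{\nu(x)\}\qquad\text{if }x\in\partial^*K,
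\]
and $H_x:=T_x$, $N_x:=T_x^\perp\cap\mathbb S^{d-1}$ if $x\in\Sigma$. We call $x$ \emph{regular} if the following hold as $t\to0_+$.
\begin{itemize}
\item[(R1)] The indicator of $(K-x)/t$ tends to that of $H_x$ in $L^1_{\rm loc}$.
\item[(R2)] The measures $t^{-k}\sigma(x+t\,\cdot)$ tend vaguely to $\cH^k(T_x\cap\cdot)$, and $T_x=\nu(x)^\perp$ if $x\in\partial^*K$.
\item[(R3)] If $x\in\Sigma$, there is a $k$-dimensional $C^1$ submanifold $M\ni x$ with tangent space $T_x$ at $x$ and $\cH^k((M\setminus K)\cap B(x,t))=o(t^k)$.
\end{itemize}
By \cite[Theorems 2.83 and 3.59]{AFP} and the Lebesgue density theorem on the submanifolds covering $\Sigma$, $\sigma$-almost every point is regular.

We define a finite measure $S$ on $\R^d\times\mathbb S^{d-1}$ and, for $r,s\in\N_0$, the tensors
\begin{align}
S&:=\int\int_{N_x}\I\{(x,u)\in\cdot\}\,\cH^{d-k-1}(\md u)\,\sigma(\md x),\notag\\
\Phi^{r,s}_k(K)&:=\frac1{r!s!\,\omega_{d-k+s}}\int x^ru^s\,S(\md(x,u)).\label{eq:Phi}
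\end{align}
For $k$-dimensional polytopes and compact $C^2$ submanifolds these are the usual Minkowski tensors. For $k=d-1$, the sheets $\Sigma$ count with both normals, and Proposition \ref{prop:HKP} shows that \eqref{eq:Phi} extends the definition in \cite{HKP}. In setting (B) only the reduced boundary contributes, and we write $\Phi^{r,s}_*(K)$ for \eqref{eq:Phi}.

Finally, for closed sets $F_n$ and a nonempty closed convex set $H$, we write $F_n\rightsquigarrow H$ if every ball centred in $H$ meets $F_n$ for large $n$, and every point outside $H$ has a neighbourhood that misses $F_n$ for large $n$. Since nearest points in $H$ are unique, compactness gives
\begin{equation}\label{eq:proj}
F_n\rightsquigarrow H,\ w_n\to w\quad\Longrightarrow\quad p_{F_n}(w_n)\to p_H(w).
\end{equation}

\section{Asymptotics for parallel sets: localization at tangent spaces}\label{sec:asymp}

The local Steiner formula used in \cite{HKP} gives no control once the curvature is unbounded. We replace it by an averaging identity, which distributes each point near $K$ over the nearby part of $\sigma$. We then use this identity to study parallel sets.

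Let $\eps_n\to0_+$ and $R>2$. Let $\lambda$ be the product of $\sigma$ and Lebesgue measure on $B(o,R)$, and set
\[
D_n(y):=\frac{\sigma(B(y,R\eps_n))}{\eps_n^{k}},\qquad
D_x(w):=\cH^k(T_x\cap B(w,R)),\qquad
J_nf(x,w):=\frac{f(x+\eps_nw)}{D_n(x+\eps_nw)}.
\]
The last denominator is positive $\lambda$-almost everywhere. For a bounded continuous function $g$ on $\R^d\times\R^d$ and $0\le\alpha<\beta\le2$, put
\begin{align*}
g_x^{\alpha,\beta}(w)&:=\I\{\alpha<d_{H_x}(w)<\beta\}\,g(x,w-p_{H_x}(w)),\\
I_{\alpha,\beta}(g)&:=\int\int_\alpha^\beta g(x,tu)\,t^{d-k-1}\,\md t\,S(\md(x,u)).
\end{align*}

\begin{lemma}\label{lem:loc}
In settings {\rm(A)} and {\rm(B)} the following hold.
\begin{itemize}
\item[\rm(i)] If $f$ is a bounded Borel function with bounded support, then $\eps_n^{k-d}\int_{\{D_n>0\}}f(y)\,\md y=\int J_nf\,\md\lambda$.
\item[\rm(ii)] If $x$ is regular and $\|w\|<R$, then $D_n(x+\eps_nw)\to D_x(w)>0$.
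\item[\rm(iii)] $\int g_x^{\alpha,\beta}(w)/D_x(w)\,\lambda(\md(x,w))=I_{\alpha,\beta}(g)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), substitute $y=x+\eps_nw$ and integrate over $x$ first. Assertion (ii) follows from (R2), because $\cH^k(T_x\cap\partial B(w,R))=0$. In (iii), the integrand depends on $w$ only through its component $w'$ in $T_x^\perp$, and the section of $B(o,R)$ with $w'+T_x$ has measure $D_x(w')$. Hence the integral over $w$ equals $\int_{T_x^\perp}g_x^{\alpha,\beta}\,\md\cH^{d-k}$. Polar coordinates in $T_x^\perp$ give the result.
\end{proof}

The next theorem shows that the condition
\begin{equation}\label{eq:M}
\lim_{\eps\to0_+}\eps^{k-d}|K^\eps\setminus K|=\kappa_{d-k}\Phi^{0,0}_k(K)\tag{M}
\end{equation}
determines the limits of integrals over parallel sets, even if $K$ and the integration variable are perturbed by $o(\eps)$. For $k=d-1$ it says that the outer Minkowski content is $\cH^{d-1}(\partial^*K)+2\cH^{d-1}(\Sigma)$.

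\begin{theorem}\label{thm:parallel}
Let $K\in\cA_k$.
\begin{itemize}
\item[\rm(a)] $\liminf_{\eps\to0_+}\eps^{k-d}|K^\eps\setminus K|\ge\kappa_{d-k}\Phi_k^{0,0}(K)$.
\item[\rm(b)] Assume \eqref{eq:M}. Let $K_n$ be compact sets and $q_n:\R^d\to\R^d$ Borel maps with $d_H(K_n,K)+\sup_y\|q_n(y)-y\|=o(\eps_n)$, and let $\alpha_n\to\alpha\in[0,1)$. With $z=q_n(y)$, put
\begin{equation}\label{eq:fn}
f_n(y):=\I\{\alpha_n\eps_n\le d_{K_n}(z)<\eps_n\}\,
g\Big(p_{K_n}(z),\frac{z-p_{K_n}(z)}{\eps_n}\Big).
\end{equation}
Then $\eps_n^{k-d}\int_{\R^d\setminus K}f_n(y)\,\md y\to I_{\alpha,1}(g)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $b_n$ be the indicator of $K^{2\eps_n}\setminus K$, let $b_x:=\I\{0<d_{H_x}<2\}$, and let $b(x,w):=b_x(w)/D_x(w)$. Lemma \ref{lem:loc}(iii) gives $\int b\,\md\lambda=2^{d-k}\kappa_{d-k}\Phi_k^{0,0}(K)$.

Let $x$ be regular and $K_{x,n}:=(K-x)/\eps_n$. By (R1) if $x\in\partial^*K$, and by (R2) if $x\in\Sigma$,
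\begin{equation}\label{eq:inner}
\text{every ball centred in $H_x$ meets $K_{x,n}$ for large $n$.}
\end{equation}
So every $w$ with $d_{H_x}(w)<2$ eventually lies in $(K_{x,n})^2$. Together with (R1), this shows that $(b_x-b_n(x+\eps_n\cdot))^+\to0$ in $L^1_{\rm loc}$. By Lemma \ref{lem:loc}(ii), $(b-J_nb_n)^+\to0$ in $\lambda$-measure, and hence in $L^1(\lambda)$, since these functions are dominated by $b$. Therefore
\[
\liminf_n\eps_n^{k-d}\int b_n\,\md y\ge\liminf_n\int J_nb_n\,\md\lambda\ge\int b\,\md\lambda,
\]
which proves (a).

Under \eqref{eq:M}, the sequence on the left converges to $\int b\,\md\lambda$. It follows that
\begin{equation}\label{eq:scheffe}
J_nb_n\to b\ \text{ in }L^1(\lambda),\qquad \eps_n^{k-d}\int_{\{D_n=0\}}b_n\,\md y\to0.
\end{equation}
It suffices to prove (b) along a subsequence of any given subsequence. As \eqref{eq:scheffe} holds for every $R>2$, a diagonal argument allows us to assume that, for $\sigma$-almost every $x$, we have $b_n(x+\eps_nw)\to b_x(w)$ for almost every $w\in\R^d$.

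Fix such a regular $x$. Suppose that points of $K_{x,n}$ converge to some $v\notin H_x$ along a subsequence. The open set $O:=\{w:\|w-v\|<2<d_{H_x}(w)\}$ is nonempty. Along that subsequence, each of its points eventually lies in $(K_{x,n})^2$, so (R1) gives $\int_Ob_n(x+\eps_nw)\,\md w\to|O|$. This is impossible, since $b_x=0$ on $O$. In view of \eqref{eq:inner} we obtain $K_{x,n}\rightsquigarrow H_x$, and thus $(K_n-x)/\eps_n\rightsquigarrow H_x$. By \eqref{eq:proj},
\[
f_n(x+\eps_nw)\to g_x^{\alpha,1}(w)\qquad\text{whenever }d_{H_x}(w)\notin\{\alpha,1\}.
\]
This covers $\lambda$-almost every point of $\{b>0\}$. The functions $f_n$ are uniformly bounded, so \eqref{eq:scheffe} yields $J_n(f_nb_n)\to g_x^{\alpha,1}/D_x$ in $L^1(\lambda)$. For large $n$ we have $f_nb_n=f_n\I_{\R^d\setminus K}$. Now (b) follows from Lemma \ref{lem:loc} and the second part of \eqref{eq:scheffe}.
\end{proof}

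We next compare our hypotheses with condition (3.3) of \cite{HKP}, which requires the reach measures $\mu_0(K;\cdot),\dots,\mu_{d-1}(K;\cdot)$ of \cite{HLW} to have finite total variation. Call a unit vector $u$ a touching normal at $x\in K$ if $d_K(x+tu)=t$ for some $t>0$. The set $G$ of points with exactly one or two touching normals is countably $(d-1)$-rectifiable \cite[Section 2]{HLW}. The measure $2\mu_{d-1}(K;\cdot)$ is obtained by summing the Dirac masses at the pairs $(x,u)$, with $u$ a touching normal at $x$, and integrating over $x\in G$ with respect to $\cH^{d-1}$ \cite[Proposition 4.1]{HLW}.

\begin{proposition}\label{prop:HKP}
Let $K$ be a nonempty compact set whose reach measures have finite total variation, and let $k=d-1$. Then $K\in\cA_{d-1}$, $\cH^{d-1}(\Pi)=0$, $S=2\mu_{d-1}(K;\cdot)$, and \eqref{eq:M} holds.
\end{proposition}

\begin{proof}
Put $\mu(F):=2\mu_{d-1}(K;F\times\mathbb S^{d-1})$. By \cite[Theorem 3.7]{HKP}, applied to an indicator function,
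\[
\eps^{-1}|\{z\in K^\eps\setminus K:p_K(z)\in F\}|\to\mu(F)<\infty
\]
for every Borel set $F$. In particular, the functions $(1-d_K/\eps)^+$ converge to $\I_K$ with bounded total variation, so $K$ has finite perimeter. If $F\subset K$ is compact, then $p_K(F^\eps)\subset F^{2\eps}$, and hence
\[
\limsup_{\eps\to0_+}\eps^{-1}|F^\eps\setminus K|\le\inf_{t>0}\mu(F^t)=\mu(F).
\]

Let $A_j$ be the compact set of all $x\in K$ with $|K\cap B(x,t)|\le\frac12\kappa_dt^d$ for all $t\le1/j$, and let $F\subset A_j$ be compact. A maximal family of disjoint balls of radius $\eps$ centred in $F$ has at most $2|F^\eps\setminus K|/(\kappa_d\eps^d)$ members, and the doubled balls cover $F$. Thus $\cH^{d-1}(F)\le C\mu(F)$. This shows first that $\cH^{d-1}(A_j)<\infty$, and then, by inner regularity, that $\cH^{d-1}(A_j\setminus G)=0$. The sets $A_j$ cover $K\cap K^{(0)}$, and $G$ is countably rectifiable with finite measure. Hence $K\in\cA_{d-1}$ and $\cH^{d-1}(\Pi)=0$.

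No point of $G$ lies in $K^{(1)}$, so $\cH^{d-1}$-almost every $x\in G$ is a regular point of $\partial^*K\cup\Sigma$. If $u$ is a touching normal at such a point, then \eqref{eq:inner} gives $H_x\subset\{w:\langle w,u\rangle\le0\}$, that is, $u\in N_x$. Thus $2\mu_{d-1}(K;\cdot)\le S$. By Theorem \ref{thm:parallel}(a), the total mass $2\Phi^{0,0}_{d-1}(K)$ of $S$ is at most $\lim\eps^{-1}|K^\eps\setminus K|=\mu(\R^d)$. So the two measures agree, and \eqref{eq:M} holds.
\end{proof}

\section{Algorithms for sets of finite measure}\label{sec:alg}

Subsection \ref{sec:vor} introduces the finite difference on which our estimators are based. Subsection \ref{sec:untrimmed} determines when it converges for Hausdorff approximations. The trimming is defined in Subsection \ref{sec:trim}, and the main theorem is proved in Subsection \ref{sec:conv}.

\subsection{Finite differences of Voronoi tensors}\label{sec:vor}

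Let $Y\subset\R^d$ be finite, and let the integration grid $\eta$ be a translate of $a\Z^d$. The estimated Voronoi tensor of \cite{HKP} is
\[
\hV^{r,s}_t(Y,a):=a^d\sum_{z\in\eta}\I\{d_Y(z)<t\}\,p_Y(z)^r(z-p_Y(z))^s.
\]
By \cite[Theorem 4.2]{HKP}, it approximates
\[
\mathcal V_t^{r,s}(A):=\int_{A^t}p_A(z)^r(z-p_A(z))^s\,\md z
\]
to any prescribed accuracy, for almost every position of $\eta$, if $Y$ is close enough to the compact set $A$ and $a$ is then small enough.

We use the normalized difference
\begin{equation}\label{eq:est}
\hPhi^{r,s}_k(Y;\eps,a):=\frac{\hV^{r,s}_\eps(Y,a)-\hV^{r,s}_{\eps/2}(Y,a)}
{r!s!\,\kappa_{d-k+s}\,(1-2^{-(d-k+s)})\,\eps^{d-k+s}}.
\end{equation}
The shell between these two radii already appears in \cite[Section 3.4]{HKS}. More generally, set
\begin{equation}\label{eq:F}
F(g;Y,\eps,a):=\eps^{k-d}a^d\sum_{z\in\eta}\I\{\eps/2\le d_Y(z)<\eps\}\,g\Big(p_Y(z),\frac{z-p_Y(z)}\eps\Big).
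\end{equation}
Let $q(y)$ be the point $z\in\eta$ with $y\in z+[0,a)^d$. Then $a^d\sum_{z\in\eta}\varphi(z)=\int\varphi(q(y))\,\md y$, so \eqref{eq:F} is $\eps^{k-d}$ times the integral of a function of the form \eqref{eq:fn}. We also allow $a=0$, by which we mean $q(y)=y$. For $g(x,v)=x^rv^s$ we have
\begin{equation}\label{eq:moment}
I_{\alpha,1}(g)=(1-\alpha^{d-k+s})\,r!s!\,\kappa_{d-k+s}\,\Phi_k^{r,s}(K).
\end{equation}
If the data stay in a bounded set, this $g$ may be cut off and treated coordinatewise. Hence convergence of \eqref{eq:F} to $I_{1/2,1}(g)$ for all bounded continuous $g$ implies convergence of \eqref{eq:est} to $\Phi_k^{r,s}(K)$.

\subsection{Voronoi-FD algorithm without trimming}\label{sec:untrimmed}

In the following theorem, $K_n$ are nonempty finite sets, $\eps_n\to0_+$, $a_n>0$, and $h_n:=d_H(K_n,K)+a_n$. The positions of the integration grids are arbitrary.

\begin{theorem}\label{thm:untrimmed}
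A set $K\in\cA_k$ satisfies \eqref{eq:M} if and only if
\begin{equation}\label{eq:shellconv}
\hPhi_k^{r,s}(K_n;\eps_n,a_n)\to\Phi^{r,s}_k(K)
\end{equation}
for all $r,s\in\N_0$ and all sequences with $h_n=o(\eps_n)$. If $k=d-1$ and \eqref{eq:M} holds, then also
\begin{align}
\eps_n^{-1-s}\,\hV^{r,s}_{\eps_n}(K_n,a_n)&\to r!s!\,\kappa_{s+1}\Phi^{r,s}_{d-1}(K),\label{eq:FD1}\\
\eps_n^{-1}\big(\hV^{r,0}_{\eps_n}(K_n,a_n)-\hV^{r,0}_{\eps_n^2}(K_n,a_n)\big)&\to2\,r!\,\Phi^{r,0}_{d-1}(K),\label{eq:FD2}
\end{align}
provided that $s\ge1$ and $h_n=o(\eps_n^{1+1/s})$ in \eqref{eq:FD1}, and $h_n=o(\eps_n^2)$ in \eqref{eq:FD2}.
\end{theorem}

\begin{proof}
Assume \eqref{eq:M}. We apply Theorem \ref{thm:parallel}(b) and \eqref{eq:moment} with $\alpha_n=1/2$, $\alpha_n=0$ and $\alpha_n=\eps_n$, respectively. It remains to bound the integral of $f_n$ over $K$. For $y\in K$ we have $d_{K_n}(q_n(y))\le\sqrt d\,h_n$. In the first and third cases, $f_n$ therefore vanishes on $K$ for large $n$. In the second case, $\eps_n^{-1}\int_Kf_n\,\md y=O(h_n^s\eps_n^{-1-s})\to0$.

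Conversely, assume \eqref{eq:shellconv} for $r=s=0$. Given $\eps_n$, choose $K_n$ and the grids so that $h_n=o(\eps_n)$ and $\hV_t^{0,0}(K_n,a_n)=|K^t|+o(\eps_n^{d-k})$ for $t\in\{\eps_n/2,\eps_n\}$. We obtain
\[
\eps^{k-d}|K^\eps\setminus K^{\eps/2}|\to(1-2^{k-d})\kappa_{d-k}\Phi_k^{0,0}(K)\qquad\text{as }\eps\to0_+.
\]
Summing the volumes of the shells with radii $2^{-j}\eps$, $j\ge0$, gives \eqref{eq:M}.
\end{proof}

\begin{remark}
The limits \eqref{eq:FD1} and \eqref{eq:FD2} are those of \cite[Theorem 4.8]{HKP}. By Proposition \ref{prop:HKP}, Theorem \ref{thm:untrimmed} contains that result. The square-root stability bound used there calls for $d_H(K_n,K)=o(\eps_n^{2(1+s)})$, and \cite[Remark 4.9]{HKP} takes $a_n=o(\eps_n^{3(1+s)})$.
\end{remark}

\subsection{Trimmed Voronoi-FD algorithm}\label{sec:trim}

Let $\LL:=\Delta(\Z^d+U)$, where $U$ is uniformly distributed in $[0,1)^d$. Then $\BE\#(A\cap\LL)=\Delta^{-d}|A|$ for Borel sets $A$. The letter $E$ always denotes a $k$-dimensional coordinate subspace, and $\pi_E$ is the orthogonal projection onto it. The digitization of a set $A$ is
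\[
X(A):=\LL\cap(A+\Delta\Gamma),\qquad
\Gamma:=\begin{cases}\bigcup_E\big(E^\perp\cap[-\tfrac12,\tfrac12]^d\big)&\text{in setting (A)},\\ \{o\}&\text{in setting (B)}.\end{cases}
\]
In setting (B) this is the usual binary voxel image. In setting (A), we intersect $A$ with the axis-parallel lattice flats of codimension $k$ and round the intersection points to the lattice. For $k=d-1$ the flats are lines, and $X(A)$ is the grid-intersection digitization of digital geometry \cite{KlR}. For fibres in $\R^3$, it comes from three families of planar sections. Points alone would almost surely miss $\Sigma$.

We call the coordinate axes \emph{admissible} if $\cH^k(\pi_E\Pi)=0$ for all $E$. All axes are admissible if $\cH^k(\Pi)=0$, in particular in setting (B) and for the sets of Proposition \ref{prop:HKP}. For an arbitrary $K\in\cA_k$, almost every rotation of the axes is admissible, by the Besicovitch--Federer projection theorem \cite[Theorem 18.1]{Mat}.

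The \emph{shadow} of a finite set $Z\subset\LL$ is
\[
\sh(Z):=\Delta^k\max_E\#\pi_E(Z).
\]
It is monotone and subadditive, and $\sh(Z)\le\Delta^k\#Z$. With $\theta:=\frac12(2d)^{-2k}$, a value that we have not optimized, the \emph{core} of $Z$ is
\[
\core_\eps(Z):=\big\{z\in Z:\ \sh(Z\cap B(z,t))\ge\theta t^k\ \text{ for }t=\eps,\eps/2,\eps/4,\dots\big\}.
\]
The conditions with $t\le\Delta$ hold automatically, so each point undergoes about $\log_2(\eps/\Delta)$ tests. Given data $Z$, the trimmed algorithm returns $\hPhi^{r,s}_k(\core_\eps(Z);\eps,a)$.

We first show that trimming removes few points from well-filled pieces of the data. Assume $\Delta\le\eps$, and define $\ell\in\N_0$ by $\eps/2<2^\ell\Delta\le\eps$. A \emph{block} is the image $P$ of a map $\xi:Q\to\LL$ of one of two kinds:
\begin{itemize}
\item $Q=\{0,\dots,2^\ell-1\}^d$ and $\xi(b)=z_0+\Delta b$ for some $z_0\in\LL$;
\item $Q=\{0,\dots,2^\ell-1\}^k$, the map $\xi$ is $2d\Delta$-Lipschitz, and $\pi_E\circ\xi$ is injective for some $E$.
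\end{itemize}

\begin{lemma}\label{lem:block}
If $P$ is a block and $Z\subset\LL$ is finite, then $\#(P\setminus\core_\eps(Z))\le2\,\#(P\setminus Z)$.
\end{lemma}

\begin{proof}
Call a dyadic subcube of $Q$ poor if $\xi$ maps more than half of its points outside $Z$. The maximal poor cubes are disjoint, so together they have at most $2\#(P\setminus Z)$ points. Let $b\in Q$ lie in no poor cube. Then $\xi(b)\in Z$, since $\{b\}$ is a dyadic cube.

Given $0<t\le\eps$, let $j\ge0$ be the largest integer with $2d^2(2^j-1)\Delta\le t$. Then $j\le\ell$ and $t<4d^2\,2^j\Delta$. The dyadic cube $Q'\ni b$ with $2^j$ points per side satisfies $\xi(Q')\subset B(\xi(b),t)$. At least half of $\xi(Q')$ lies in $Z$. For both kinds of blocks, some projection $\pi_E(Z\cap\xi(Q'))$ therefore has at least $\frac122^{jk}$ points. Hence $\sh(Z\cap B(\xi(b),t))\ge\frac12(2^j\Delta)^k\ge\theta t^k$, and $\xi(b)$ belongs to the core.
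\end{proof}

The next lemma bounds the shadow of the data in regions where $K$ has little volume. The number of data points satisfies no such bound, which is why we work with projections.

\begin{lemma}\label{lem:shadow}
Let the axes be admissible and $t\ge\sqrt d\,\Delta$. If $|K\cap B(y,6t)|\le\frac12\kappa_d(3t)^d$, then
\[
\BE\sh(X(K)\cap B(y,2t))\le C\sigma(B(y,6t)).
\]
\end{lemma}

\begin{proof}
Every ball $B$ of radius $\rho$ satisfies
\begin{equation}\label{eq:ball}
\BE\sh(X(B))\le C\rho^k.
\end{equation}
Indeed, if $\rho\ge\Delta$, then $X(B)$ lies in a ball of radius $C\rho$. If $\rho<\Delta$, then the left side is at most $\Delta^{k-d}|B+\Delta\Gamma|$, and $|B+\Delta\Gamma|\le C\Delta^{d-k}\rho^k$.

Let $K':=K\cap(K^{(1)}\cup\partial^*K\cup\Sigma)$. In setting (A), $K\setminus K'$ is the union of $\Pi$ and an $\cH^k$-null set, so almost surely it meets none of the flats $z+E^\perp$, $z\in\LL$. In setting (B) it has volume zero. In both cases, almost surely,
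\[
X(K)\cap B(y,2t)\subset X(K'\cap B(y,3t)).
\]
By \eqref{eq:ball} and subadditivity, it suffices to cover $K'\cap B(y,3t)$, for any $\delta>0$, by countably many balls whose radii satisfy $\sum\rho_i^k\le C\sigma(B(y,6t))+\delta$.

For the part in $\partial^*K\cup\Sigma$, such a cover exists by the definition of $\cH^k$. Let $x\in K^{(1)}\cap B(y,3t)$. The volume fraction of $K$ in $B(x,\rho)$ tends to $1$ as $\rho\to0$ and is at most $1/2$ for $\rho=3t$. So it equals $1/2$ for some $\rho_x\le3t$, and \eqref{eq:iso} gives $\rho_x^k\le C\sigma(B(x,\rho_x))$. By Vitali's covering lemma, there is a disjoint family of these balls whose fivefold enlargements cover $K^{(1)}\cap B(y,3t)$. The disjoint balls lie in $B(y,6t)$, which gives the required bound.
\end{proof}

\subsection{Convergence of the trimmed algorithm}\label{sec:conv}

Throughout this subsection the axes are admissible, $\eps_n\to0_+$, and $m_n:=\eps_n/\Delta_n\to\infty$. We write $\LL_n$ and $X_n=X_n(K)$ for the lattice and the digitization with spacing $\Delta_n$. Fix numbers $\gamma_n\to0_+$, and let
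\[
\cZ_n:=\{Z\subset\LL_n:\ \#(Z\triangle X_n)\le\gamma_nm_n^k\}.
\]
For a ball $B$, let $\Hit_n(B)$ be the event that $\core_{\eps_n}(Z)$ meets $B$ for some $Z\in\cZ_n$. Let $\Miss_n(B)$ be the event that $\core_{\eps_n}(Z)$ is disjoint from $B$ for some $Z\in\cZ_n$.

\begin{lemma}\label{lem:prob}
Let $\tau\in\{1/2,1/4,\dots\}$, $t=\tau\eps_n$ and $R=d+5$. For $n$ large, independently of $y\in\R^d$, the following hold.
\begin{itemize}
\item[\rm(a)] If $|K\cap B(y,6t)|\le\frac12\kappa_d(3t)^d$, then $\BP(\Hit_n(B(y,t)))\le Ct^{-k}\sigma(B(y,6t))$.
\item[\rm(b)] If $W$ is an axis-parallel cube with side $\eps_n$ and vertex $y$, then $\BP(\Miss_n(B(y,t)))\le Ct^{-d}|W\setminus K|$.
\item[\rm(c)] $\BP\big(\Miss_n(B(y,\eps_n/4))\cap\Hit_n(B(y,2\eps_n))\big)\le CD_n(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If the core of $Z\in\cZ_n$ meets $B(y,t)$, then $\sh(Z\cap B(y,2t))\ge\theta t^k$. For large $n$ this implies $\sh(X_n\cap B(y,2t))\ge\theta t^k-\gamma_n\eps_n^k\ge\theta t^k/2$. Now apply Markov's inequality and Lemma \ref{lem:shadow}.

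(b) The lattice points in a half-open subcube of $W$ with side $2^\ell\Delta_n$ and vertex $y$ form a block $P$. For large $n$, at least $c(\tau m_n)^d$ of them lie in $B(y,t)$. On the event $\Miss_n(B(y,t))$, Lemma \ref{lem:block} gives
\[
c(\tau m_n)^d\le2\#(P\setminus X_n)+2\gamma_nm_n^k.
\]
For large $n$ the last term is at most half of the left side. Since $X_n\supset K\cap\LL_n$, we have $\BE\#(P\setminus X_n)\le\Delta_n^{-d}|W\setminus K|$, and Markov's inequality applies again.

(c) We may assume that $D_n(y)$ is below a small constant depending on $d$. By \eqref{eq:iso}, one of the sets $B(y,R\eps_n)\setminus K$ and $B(y,R\eps_n)\cap K$ has volume at most $C\eps_n^dD_n(y)$. In the first case we use (b) with $\tau=1/4$. In the second case we cover $B(y,2\eps_n)$ by at most $C$ balls of radius $\eps_n/2$ centred in it. Part (a) with $\tau=1/2$ applies to each of them, and their sixfold enlargements lie in $B(y,R\eps_n)$.
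\end{proof}

Part (c) will provide a dominating function. The pointwise limit comes from the next lemma, which says that the rescaled core approaches $H_x$.

\begin{lemma}\label{lem:blow}
Let $x$ be regular, $v\in\R^d$, $\tau\in\{1/2,1/4,\dots\}$ and $B_n:=B(x+\eps_nv,\tau\eps_n)$.
\begin{itemize}
\item[\rm(i)] If $d_{H_x}(v)>6\tau$, then $\BP(\Hit_n(B_n))\to0$.
\item[\rm(ii)] If $v\in H_x$, then $\BP(\Miss_n(B_n))\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $y_n:=x+\eps_nv$. In case (i), (R1) and (R2) give $|K\cap B(y_n,6\tau\eps_n)|=o(\eps_n^d)$ and $\sigma(B(y_n,6\tau\eps_n))=o(\eps_n^k)$, so Lemma \ref{lem:prob}(a) applies. If $H_x$ is a half-space containing $v$, then it contains an axis-parallel unit cube with vertex $v$, and (ii) follows from (R1) and Lemma \ref{lem:prob}(b).

It remains to prove (ii) for $x\in\Sigma$, which occurs only in setting (A). Choose $E$ so that $\pi_E$ has maximal Jacobian on $T_x$. By Cramer's rule, $T_x$ is the graph of a linear map $E\to E^\perp$ with matrix entries in $[-1,1]$. The inverse of $\pi_E|_{T_x}$ thus has norm at most $\sqrt{1+k(d-k)}<d$. Hence the manifold $M$ from (R3) is parametrized near $x$ by a $d$-Lipschitz $C^1$ map $h$, defined on a neighbourhood of $\pi_Ex$ in $E$, with $\pi_E\circ h=\mathrm{id}$. Since $v\in T_x$, we have $h(\pi_Ey_n)=y_n+o(\eps_n)$.

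Let $W_n\subset E$ be a half-open axis-parallel cube with side $2^\ell\Delta_n$ and vertex $\pi_Ey_n$. For $b\in W_n\cap\pi_E\LL_n$, let $\xi(b)$ be a point of $\LL_n\cap(b+E^\perp)$ nearest to $h(b)$. Rounding moves a point by at most $\sqrt d\,\Delta_n/2$, so $\|\xi(b)-\xi(b')\|\le2d\|b-b'\|$. The points $\xi(b)$ therefore form a block $P_n$, and for large $n$ at least $c_\tau m_n^k$ of them lie in $B_n$. If $h(b)\in K$, then $\xi(b)\in X_n$. Consequently, by (R3),
\[
\BE\#(P_n\setminus X_n)\le\Delta_n^{-k}\cH^k(\{b\in W_n:h(b)\notin K\})
\le\Delta_n^{-k}\cH^k(h(W_n)\setminus K)=o(m_n^k).
\]
On $\Miss_n(B_n)$, Lemma \ref{lem:block} gives $2\#(P_n\setminus X_n)\ge(c_\tau-2\gamma_n)m_n^k$. Markov's inequality completes the proof.
\end{proof}

We can now prove the main result. The observed data $Z_n$ and the position of the integration grid may depend on the lattice in any measurable way. The case without errors is $Z_n=X_n(K)$.

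\begin{theorem}\label{thm:main}
Let $K$ be as in setting {\rm(A)} or {\rm(B)}, and let the axes be admissible. Let $\eps_n\to0_+$, $\Delta_n>0$ and $a_n\ge0$ satisfy
\[
\Delta_n+a_n=o(\eps_n).
\]
Let $Z_n$ be random subsets of $\LL_n$, contained in a fixed ball, with
\[
\BE\#(Z_n\triangle X_n(K))=o(\Delta_n^{-k}),
\]
and put $Y_n:=\core_{\eps_n}(Z_n)$. Then, for every bounded continuous $g$,
\begin{equation}\label{eq:main}
\BE\big|F(g;Y_n,\eps_n,a_n)-I_{1/2,1}(g)\big|\to0.
\end{equation}
In particular, for all $r,s\in\N_0$, the estimator $\hPhi^{r,s}_k(Y_n;\eps_n,a_n)$ converges in mean to $\Phi^{r,s}_k(K)$ in setting {\rm(A)} and to $\Phi^{r,s}_*(K)$ in setting {\rm(B)}.
\end{theorem}

\begin{proof}
Assume $|g|\le1$, take $R=d+5$, and write $g_x:=g_x^{1/2,1}$. Define $f_n$ by \eqref{eq:fn}, with $Y_n$ in place of $K_n$, $\alpha_n=1/2$, and the rounding map $q_n$ of the integration grid. Then $F(g;Y_n,\eps_n,a_n)=\eps_n^{k-d}\int f_n\,\md y$. Let $n$ be so large that $\|q_n(y)-y\|<\eps_n/4$ for all $y$. The value $f_n(y)$ depends on the data only through $Y_n\cap B(y,2\eps_n)$, and hence only through $Z_n\cap B(y,3\eps_n)$.

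\emph{Step 1: regions with many errors.} Put $\beta_n:=\Delta_n^k\,\BE\#(Z_n\triangle X_n)$, and choose $\gamma_n\to0_+$ with $\beta_n/\gamma_n\to0$. Call $y$ clean if $B(y,3\eps_n)$ contains at most $\gamma_nm_n^k$ points of $Z_n\triangle X_n$. By Markov's inequality and Fubini's theorem, the set of points that are not clean has expected volume at most
\[
\frac{\kappa_d(3\eps_n)^d\,\beta_n\Delta_n^{-k}}{\gamma_nm_n^k}=o(\eps_n^{d-k}).
\]
For clean $y$, let $Z_n^y$ agree with $Z_n$ in $B(y,3\eps_n)$ and with $X_n$ elsewhere. For the other $y$, let $Z_n^y:=X_n$. In both cases $Z_n^y\in\cZ_n$. Define $f_n'(y)$ like $f_n(y)$, but from the data $Z_n^y$. Then $f_n'=f_n$ at clean points, and so
\[
\eps_n^{k-d}\,\BE\int|f_n-f_n'|\,\md y\to0.
\]

\emph{Step 2: domination.} If $f_n'(y)\ne0$, then the core of $Z_n^y$ misses $B(y,\eps_n/4)$ and meets $B(y,2\eps_n)$. By Lemma \ref{lem:prob}(c), for large $n$ and all $y$,
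\begin{equation}\label{eq:dom}
\BE|f_n'(y)|\le CD_n(y).
\end{equation}
In particular, the integral of $|f_n'|$ over $\{D_n=0\}$ vanishes almost surely. Lemma \ref{lem:loc} now gives
\begin{equation}\label{eq:last}
\BE\Big|\eps_n^{k-d}\int f_n'\,\md y-I_{1/2,1}(g)\Big|
\le\int\BE\Big|\frac{f_n'(x+\eps_nw)}{D_n(x+\eps_nw)}-\frac{g_x(w)}{D_x(w)}\Big|\,\lambda(\md(x,w)).
\end{equation}
By \eqref{eq:dom}, the integrand is at most $C+|g_x(w)|/D_x(w)$, which is $\lambda$-integrable.

\emph{Step 3: the pointwise limit.} Fix a regular $x$. Choose countably many pairs $(v,\tau)$ as in Lemma \ref{lem:blow}(i) such that the interiors of the balls $B(v,\tau)$ cover $\R^d\setminus H_x$. Add all pairs as in (ii) with $v$ in a countable dense subset of $H_x$. By the Borel--Cantelli lemma and a diagonal argument, every subsequence has a further subsequence along which, almost surely, for each chosen pair only finitely many of the corresponding events occur. Along it, almost surely,
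\[
\big(\core_{\eps_n}(Z_n')-x\big)/\eps_n\rightsquigarrow H_x\qquad\text{for every choice of }Z_n'\in\cZ_n.
\]
By \eqref{eq:proj}, we then have $f_n'(x+\eps_nw)\to g_x(w)$ whenever $d_{H_x}(w)\notin\{1/2,1\}$. For such $w$, the full sequence therefore converges in probability and, being bounded, in mean. By Lemma \ref{lem:loc}(ii), the integrand in \eqref{eq:last} tends to zero $\lambda$-almost everywhere.

Dominated convergence and Step 1 prove \eqref{eq:main}. The assertion on tensors follows from \eqref{eq:moment}.
\end{proof}

The existence statement of \cite[Theorem 4.8]{HKP}, for the original estimators with uniformly translated integration grids, now extends to all sets of finite area.

\begin{corollary}\label{cor:exist}
Let $K\in\cA_{d-1}$, $r\in\N_0$, $s\in\N$ and $\eps_n\to0_+$. There are finite sets $K_n$ with $d_H(K_n,K)\to0$ and numbers $a_n>0$ such that \eqref{eq:FD1} and \eqref{eq:FD2} hold almost surely.
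\end{corollary}

\begin{proof}
We apply Theorem \ref{thm:main} with admissible axes, radius $2\eps_n$, spacing $\Delta_n=\eps_n^2$, exact integration and no errors. Put $L_n:=Y_n^{\eps_n}$. For almost every $z\in L_n^{\eps_n}\setminus L_n$, the vector $v:=(z-p_{Y_n}(z))/(2\eps_n)$ satisfies
\[
z-p_{L_n}(z)=\eps_n(2v-v/\|v\|),\qquad \|p_{L_n}(z)-p_{Y_n}(z)\|=\eps_n.
\]
For $j\in\{0,s\}$, take $g(x,v)=x^r(2v-v/\|v\|)^j$ on $1/2\le\|v\|\le1$. Then \eqref{eq:main} gives, in probability,
\[
\eps_n^{-1-j}\int_{L_n^{\eps_n}\setminus L_n}p_{L_n}(z)^r(z-p_{L_n}(z))^j\,\md z
\to\frac1{j+1}\int x^ru^j\,\md S=r!j!\,\kappa_{j+1}\Phi_{d-1}^{r,j}(K).
\]
Functions $g$ supported near $\|v\|=1/2$ show that $\eps_n^{-1}|L_n^{\eps_n^2}\setminus L_n|\to0$ in probability. Fix realizations of the sets $L_n$ along which these limits hold.

Choose finite sets $A_n\subset K$ with $d_H(A_n,K)\to0$ and $\eps_n\#A_n\to0$. Then $L_n\cup A_n\to K$ in the Hausdorff metric. Adding $A_n$ changes the integrands of the Voronoi tensors of radius at most $\eps_n$ only on $A_n^{\eps_n}$, which has volume $o(\eps_n)$. So the exact Voronoi tensors of $L_n\cup A_n$ have the limits in \eqref{eq:FD1} and \eqref{eq:FD2}. By \cite[Theorem 4.2]{HKP}, we can choose finite sets $K_n$ within Hausdorff distance $\eps_n$ of $L_n\cup A_n$, and then $a_n$, such that the estimated tensors differ from the exact ones by at most $\eps_n^{s+2}$ almost surely.
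\end{proof}

\section{Test cases and limits of estimation}\label{sec:tests}

We first examine the assumptions of Section \ref{sec:alg} on explicit sets. We then show that the restriction to the leading order cannot be dropped.

\subsection{Examples and choice of parameters}

\begin{example}
Compact Lipschitz domains satisfy \eqref{eq:M} with $k=d-1$ \cite{ACV}. The planar domain between the horizontal axis and the graph of $2+t^3\sin(1/t)$, $0\le t\le1$, is one of them. Its boundary has infinite total absolute curvature, so $\mu_0$ has infinite total variation. Thus Theorem \ref{thm:untrimmed} already applies to more sets than \cite[Theorem 4.8]{HKP}.
\end{example}

\begin{example}\label{ex:dust}
Trimming cannot be omitted from Theorem \ref{thm:main}. Let $k=d-1$, $\eps_n\to0_+$ and $\Delta_n+a_n=o(\eps_n)$. For each $j\in\N$ choose a large index $n=n_j$, and place $\lceil j\eps_n^{1-d}\rceil$ points at mutual distances at least $4\eps_n$ in $B(2^{-j}e_1,2^{-j-3})$. Take the balls of radius $\sqrt d\,\Delta_n$ around these points. If $n_j$ is large enough, their total surface area is at most $2^{-j}$, and their $2\eps_n$-neighbourhoods lie in $B(2^{-j}e_1,2^{-j-2})$. The union $K$ of all these balls and the origin is compact, and $\cH^{d-1}(\partial K)<\infty$.

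For $n=n_j$, every ball of the $j$th group contains a lattice point. If $n_j$ is large enough, all points at distance between $0.6\eps_n$ and $0.9\eps_n$ from its centre have distance between $\eps_n/2$ and $\eps_n$ from $X_n(K)$. Hence $\hPhi^{0,0}_{d-1}(X_n(K);\eps_n,a_n)\ge cj$ for every position of the lattice, in both settings. The trimmed estimator converges for this set.
\end{example}

\begin{remark}
Let $Q:=[0,1]^k\times\{o\}$ in setting (A), so that $\Phi_k^{0,0}(Q)=1$. This set shows that three further assumptions of Theorem \ref{thm:main} are needed.

(i) \emph{The condition $\Delta=o(\eps)$.} Let $\Delta\le\eps/(2d)$ and $\eps\le1/4$. Almost surely, $X(Q)$ lies in a single lattice flat, and by Lemma \ref{lem:block} all its points above $Q$ belong to the core. The part of the shell in the Voronoi cell of such a point contributes at least $c\Delta^{k+2}\eps^{d-k}$ to the integral of $\langle z-p_Y(z),e_1\rangle^2$, where $Y$ is the core. With exact integration, the $(e_1,e_1)$ entry of $\hPhi_k^{0,2}$ is therefore at least $c(\Delta/\eps)^2$. The true entry is $0$.

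(ii) \emph{The number of errors.} Adding a disjoint translate of $tQ$ to $Q$ changes $\Phi_k^{0,0}$ by $t^k$. For $\Delta\le t$ it changes at most $Ct^k\Delta^{-k}$ data points. So for no $\delta>0$ can an estimator be consistent on $\cA_k$ under $\delta\Delta^{-k}$ arbitrary errors.

(iii) \emph{The random translation.} Suppose that the lattices are fixed and that $\Psi_n(X_n(K))\to\Phi^{0,0}_k(K)$ for all $K\in\cA_k$. We choose translates $Q_j=Q+t_je_d$ with $t_j\downarrow0$, increasing indices $n_j$, and finite sets $F_j\subset Q_j$ by induction. First take $t_j$ so small that $X_{n_i}(Q_j)\subset X_{n_i}(Q)$ for $i<j$. Then take $n_j$ so large that the estimate for $Q\cup F_1\cup\dots\cup F_{j-1}\cup Q_j$ exceeds $3/2$. Finally take $F_j$ with $X_{n_j}(F_j)=X_{n_j}(Q_j)$. The compact set $K=Q\cup\bigcup_jF_j$ has $\Phi^{0,0}_k(K)=1$, but $\Psi_{n_j}(X_{n_j}(K))>3/2$ for all $j$, a contradiction.
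\end{remark}

\subsection{Tensors of lower order}

If $A$, $B$ and $A\cap B$ are compact sets of positive reach, the intrinsic volumes $V_j=\Phi_j^{0,0}$ of the union are defined by $V_j(A\cup B)=V_j(A)+V_j(B)-V_j(A\cap B)$. Theorem \ref{thm:main} recovers $V_{d-1}$ for all such unions. No algorithm can do the same for a lower order.

\begin{theorem}\label{thm:lower}
Let $0\le j\le d-2$, and let $X_n$ be any of the digitizations of Subsection \ref{sec:trim}, with spacings $\Delta_n>0$. There are no measurable functions $\Psi_n$ such that $\Psi_n(X_n(K))\to V_j(K)$ in probability for all $K=A\cup B$ with $A$, $B$ and $A\cap B$ compact and of positive reach.
\end{theorem}

\begin{proof}
Let $\varphi_0:[0,1]\to[0,1/4]$ be a smooth function with zero set $\{0\}\cup\{2^{-i}:i\in\N\}$. For $i\in\N$, choose a smooth $\varphi_i\ge0$ that is positive at $2^{-i}$ and vanishes at the other zeros of $\varphi_0$, in such a way that $\sum_{i\ge1}\|\varphi_i\|_{C^2}\le1/4$. Let $\Theta\subset[0,1]^\N$ be the set of sequences $t$ with a finite number $z(t)$ of zero entries, with the product topology. It contains the dense $G_\delta$ subset $(0,1]^\N$ of $[0,1]^\N$, so it is a Baire space. For $t\in\Theta$ put $f_t:=\varphi_0+\sum_{i\ge1}t_i\varphi_i$ and
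\[
A:=[0,1]^d-e_2,\qquad B_t:=\{x\in[0,1]^d:x_2\ge f_t(x_1)\},\qquad K_t:=A\cup B_t.
\]
The set $B_t$ is the product of $[0,1]^{d-2}$ and a planar topological disc with piecewise $C^2$ boundary and convex corners. It has positive reach. The area and perimeter of the disc are bounded in $t$, and hence so is $V_j(B_t)$. The intersection $A\cap B_t$ consists of $1+z(t)$ disjoint unit cubes of dimension $d-2$. Therefore
\[
V_j(K_t)=-\tbinom{d-2}{j}\,z(t)+O(1),
\]
and this function is unbounded below on every nonempty open subset of $\Theta$.

Fix $n$ and let $h:=\|f_t-f_{t'}\|_\infty$. Each of the sets $B_t+\Delta_n\Gamma$ and $B_{t'}+\Delta_n\Gamma$ lies in the dilation of the other by $[-h,h]e_2$. Both are unions of segments of length $1/2$ parallel to $e_2$ within a fixed bounded set, so they meet each line of this direction in a bounded number of intervals. Their symmetric difference thus has volume at most $C_nh$, and
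\[
\BP\big(X_n(K_t)\ne X_n(K_{t'})\big)\le C_n\Delta_n^{-d}h.
\]
It follows that $t\mapsto\BE\arctan\Psi_n(X_n(K_t))$ is continuous on $\Theta$. If the estimators were consistent, $t\mapsto\arctan V_j(K_t)$ would be a pointwise limit of continuous functions on a Baire space, and so would have a point of continuity. But its infimum over every nonempty open set is $-\pi/2$, a value it never takes.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACV} L. Ambrosio, A. Colesanti, E. Villa. Outer Minkowski content for some classes of closed sets. \emph{Math. Ann.} 342 (2008), 727--748.

\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BB} C. Boricaud, B. Buet. A varifold-type estimation for data sampled on a rectifiable set. arXiv:2501.16315.

\bibitem{CLL} A. Chambolle, S. Lisini, L. Lussardi. A remark on the anisotropic outer Minkowski content. \emph{Adv. Calc. Var.} 7 (2014), 241--266.

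\bibitem{CCM} F. Chazal, D. Cohen-Steiner, Q. M\'erigot. Boundary measures for geometric inference. \emph{Found. Comput. Math.} 10 (2010), 221--240.

\bibitem{CC} D. Cohen-Steiner, A. Commaret. Persistent intrinsic volumes. arXiv:2407.14469.

\bibitem{CLMT} L. Cuel, J.-O. Lachaud, Q. M\'erigot, B. Thibert. Robust geometry estimation using the generalized Voronoi covariance measure. \emph{SIAM J. Imaging Sci.} 8 (2015), 1293--1314.

\bibitem{EI} T. Eto, N. Isobe. Oriented point-cloud varifolds for estimating the perimeter and computing its Wasserstein gradient flow. arXiv:2610.05064.

\bibitem{Fed} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{Frys} F. Fry\v{s}. Existence of anisotropic Minkowski content. arXiv:2508.08156.

\bibitem{Gal} B. Galerne. Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. \emph{Image Anal. Stereol.} 30 (2011), 39--51.

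\bibitem{Gus} W. Gustin. Boxing inequalities. \emph{J. Math. Mech.} 9 (1960), 229--239.

\bibitem{HKS} D. Hug, M. Kiderlen, A. M. Svane. Voronoi-based estimation of Minkowski tensors from finite point samples. \emph{Discrete Comput. Geom.} 57 (2017), 545--570.

\bibitem{HKP} D. Hug, M. A. Klatt, D. Pabst. Minkowski tensors for point clouds and voxelized data: robust, asymptotically unbiased estimators. arXiv:2502.00092.

\bibitem{HLW} D. Hug, G. Last, W. Weil. A local Steiner-type formula for general closed sets and applications. \emph{Math. Z.} 246 (2004), 237--272.

\bibitem{KR} M. Kiderlen, J. Rataj. Dilation volumes of sets of finite perimeter. \emph{Adv. Appl. Probab.} 50 (2018), 1095--1118.

\bibitem{KlR} R. Klette, A. Rosenfeld. \emph{Digital Geometry}. Morgan Kaufmann, 2004.

\bibitem{Mat} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

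\bibitem{MOG} Q. M\'erigot, M. Ovsjanikov, L. J. Guibas. Voronoi-based curvature and feature estimation from point clouds. \emph{IEEE Trans. Vis. Comput. Graph.} 17 (2011), 743--756.

\bibitem{ST} G. E. Schr\"oder-Turk et al. Minkowski tensor shape analysis of cellular, granular and porous structures. \emph{Adv. Mater.} 23 (2011), 2535--2553.

\bibitem{Sva} A. M. Svane. On multigrid convergence of local algorithms for intrinsic volumes. \emph{J. Math. Imaging Vis.} 49 (2014), 148--172.

\bibitem{Vil} E. Villa. On the outer Minkowski content of sets. \emph{Ann. Mat. Pura Appl.} 188 (2009), 619--630.

\end{thebibliography}
\end{document}
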